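\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\Vet}{Vet}
\newcommand{\OSP}{\mathsf{OSP}(\preceq)}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Complexity Trichotomy for\\ Ordinal Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
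\subtitle{Positional, replication invariant preferences on scales of arbitrary size}
\maketitle

\begin{abstract}
\subsection*{Abstract}
We study the computation of non-dominated paths in acyclic graphs with ordinal
arc weights when the number of levels is part of the input. We classify all
monotone, polynomial time decidable ordinal preorders under which the comparison
of two equally long sorted path vectors depends only on which vector is better
in each position, and is unchanged when all entries are repeated equally often.
Two packing numbers $\mu$ and $\nu$ of the preorder determine the complexity.
If both are finite, a labeling algorithm solves the problem on $n$ nodes with
$n^{\mathcal O(1+\mu+\nu)}$ steps and comparisons. If $\mu$ is infinite, the
output can have superpolynomial size. In the remaining case the output is small,
but finding one non-dominated path is $\mathsf W[1]$-hard in the number of
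levels. Under the Exponential Time Hypothesis, the exponent is optimal up to a
constant factor, once the cost of a comparison is counted. We also show that
finding a best path under majority judgment is NP-hard, whereas every complete,
monotone, polynomial time decidable ordinal preorder is tractable if no path
repeats a level.

\medskip
\noindent\emph{Keywords: Networks, Ordinal scale, Preference relations,
Labeling algorithm, Complexity classification, Majority judgment}
\end{abstract}

\section{Introduction}
If the arcs of a network carry grades instead of numbers, a path is described by
the sorted vector of its grades, and one has to decide when one such vector is
preferable to another. There are many reasonable choices, and most of them
violate Bellman's principle. In \cite{SDFRF}, Sch\"afer, Dietz, Fr\"ohlich,
Ruzika and Figueira propose one dominance relation and compute all non-dominated
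vectors in an acyclic graph with $n$ nodes and $K$ levels. Their algorithm
enumerates the $\mathcal O(n^K)$ sorted vectors that can occur. It therefore
works for any relation, but it is polynomial only for fixed $K$. In this work,
we ask for which preference relations this restriction can be removed.

Answers are known for individual relations. In \cite{BR}, the lexicographic
bottleneck objective, which reads a sorted vector from its worst entry downwards,
is reduced to sum objectives. The problem $(\mathsf{LexMax})$ of \cite{SDFRF}
reads it from the best entry upwards, and \cite{GR} minimizes a single order
statistic. All three are polynomial for arbitrary $K$. In \cite{PS}, Perny and
Spanjaard treat general preference relations and identify an independence axiom
under which subpaths can be discarded safely. In \cite{KSS}, ordinal problems
are transformed into multi-objective problems with $K$ objectives. We are not
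aware of an earlier necessary and sufficient condition for tractability within
a general class of ordinal relations.

We give such a condition for monotone ordinal preorders that are decidable in
polynomial time and have two further properties. They are \emph{positional}:
for vectors of equal length, it matters only in which positions each of them is
better. They are also \emph{replication invariant}: cutting every arc into the
same number of pieces does not affect the comparison of equally long paths. The
dominance relation of \cite{SDFRF}, the two lexicographic relations above and
comparisons by quantiles all belong to this class. The preorder need not be
complete, and neither property constrains paths of different lengths.

Our main result, Theorem~\ref{thm:main}, shows that there are only two sources
of intractability in this class. The first is a pair of positions of which
neither takes precedence. The second, called a \emph{conflict}, is a pair of
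intervals of positions such that the lower half of each takes precedence over
the upper half of the other. If boundedly many such obstructions can be packed
disjointly, the problem is polynomial for arbitrary $K$. Otherwise it is not,
unless $\mathsf{FPT}=\mathsf W[1]$. One algorithm covers all tractable cases,
and it accesses the relation only through comparisons. The same tools show that
majority judgment, the ranking of graded alternatives due to Balinski and Laraki
\cite{BL}, leads to an NP-hard path problem. For complete relations, hardness is
always caused by ties: if no path repeats a level, the problem is polynomial,
even without the two properties above.

Several ingredients are borrowed. Positional relations are noncompensatory
preferences in the sense of Fishburn \cite{F76}, applied to sorted vectors.
Lemmas~\ref{lem:veto} and~\ref{lem:list} are versions of the oligarchy theorem
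\cite{Wey} and of the characterization of lexicographic preferences \cite{F75}.
That complete ordinal relations are governed by a dominating position goes back
to Gevers \cite{Gev}; see also \cite[Lemma~14]{BKL}. We prove the versions that
we need. Our algorithm uses the minimization of acyclic automata \cite{Rev}, and
its analysis uses a theorem of Kaiser \cite{Kai}. Encoding a clique in the color
frequencies of a path is a known technique, cf.\ \cite{BKN}. The new steps are
the bound on the number of labels in terms of conflicts (Lemma~\ref{lem:width})
and the conversion of arbitrary conflicts into equality tests
(Lemmas~\ref{lem:amplify} and~\ref{lem:reduce}).

The paper is organized as follows. Section~\ref{sec:prelim} describes the
structure of positional relations. Section~\ref{sec:problem} states the
classification and bounds the size of the output. Section~\ref{sec:algorithm}
presents the algorithm, and Section~\ref{sec:lower} the lower bounds.
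Section~\ref{sec:ties} treats paths without ties, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on Ordinal Relations}\label{sec:prelim}
Let $G=(V,E)$ be an acyclic digraph with $n$ nodes, no parallel arcs, a source
$s$ and a sink $t\neq s$. Each arc $e$ has a level
$f(e)\in[K]=\{1,\dots,K\}$, and smaller levels are better. Let $\cS_h$ be the
set of non-decreasing vectors of $h$ positive integers, and let
$\cS=\bigcup_{h\ge1}\cS_h$. The levels of a path $P$ with $h$ arcs form a vector
$\sort(P)\in\cS_h$. Its positions $1,\dots,h$ are called \emph{ranks}. If
$N_c(P)$ denotes the number of arcs of $P$ of level at most $c$, then
\[
 \sort(P)_r\le c\iff N_c(P)\ge r .
\]
We write $(p,q]=\{p+1,\dots,q\}$. The indicator vector of a set $S$ of ranks is
$\one_S$, and $\one_r=\one_{\{r\}}$. For a preorder $\preceq$, the statement
$x\preceq y$ means that $x$ is at least as good as $y$. Its strict and symmetric
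parts are $\prec$ and $\sim$.

\begin{definition}[Ordinal relations]
An \emph{ordinal relation} is a preorder $\preceq$ on $\cS$ such that
\begin{itemize}
\item[1)] applying a strictly increasing map to all entries of $x$ and $y$ does
 not change whether $x\preceq y$, and
\item[2)] $x\preceq y$ whenever $x,y\in\cS_h$ and $x\le y$ componentwise.
\end{itemize}
It is \emph{positional} if, for $x,y\in\cS_h$, the truth of $x\preceq y$ depends
only on the vector of signs of $x-y$. It is \emph{replication invariant} if
$x\preceq y\Leftrightarrow x^{[j]}\preceq y^{[j]}$ for all $x,y\in\cS_h$ and
$j\ge1$, where $x^{[j]}\in\cS_{jh}$ repeats each entry of $x$ exactly $j$ times.
\end{definition}

Except in Section~\ref{sec:ties}, $\preceq$ is a positional ordinal relation.
Let $\cD_h$ consist of those $d\in\mathbb Q^h$ for which $x\preceq y$ holds
whenever $x-y$ has the same signs as $d$. Then
\begin{itemize}
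\item[(D1)] membership in $\cD_h$ depends only on signs,
\item[(D2)] $\cD_h$ contains every $d\le0$, and
\item[(D3)] $\cD_h$ is closed under addition.
\end{itemize}
For (D3), scale $d,d'\in\cD_h$ by a common factor to make them integral, and
choose $y$ with large entries and large gaps between them. Then
$y+d+d'\preceq y+d'\preceq y$.

\begin{definition}[Outranking and incomparability]
Let $S,T\subseteq[h]$ be disjoint. We say that $S$ \emph{outranks} $T$, written
$S\rhd T$, if $\one_T-\one_S\in\cD_h$ and $\one_S-\one_T\notin\cD_h$. Two ranks
$r\ne r'$ are \emph{incomparable} if neither $\one_r-\one_{r'}$ nor
$\one_{r'}-\one_r$ lies in $\cD_h$.
\end{definition}

Thus $S\rhd T$ means that improving the entries in $S$ while worsening those in
$T$ is a strict gain. For $X\subseteq[h]$, let $\Vet(X)$ be the set of all
$r\in X$ such that $d_r\le0$ for every $d\in\cD_h$ that vanishes outside $X$.
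Any two ranks in $\Vet(X)$ are incomparable.

\begin{lemma}[Veto ranks]\label{lem:veto}
If $d$ vanishes outside $X$ and $d_r<0$ for all $r\in\Vet(X)$, then
$d\in\cD_h$.
\end{lemma}
\begin{proof}
For each $r\in X\setminus\Vet(X)$ choose $d^r\in\cD_h$ that vanishes outside $X$
and has $d^r_r>0$. By (D1), we may assume that $d^r_r=h$ and that all other
entries lie in $\{-1,0,1\}$. The vector $\sum_r d^r-\one_{\Vet(X)}$ belongs to
$\cD_h$. It is negative on $\Vet(X)$ and positive on the rest of $X$. Some
vector with these signs is componentwise at least $d$, so (D1)--(D3) give
$d\in\cD_h$.
\end{proof}

\begin{lemma}[Priority list]\label{lem:list}
If $X\subseteq[h]$ contains no incomparable pair, there is a list
$(r_1,\dots,r_\ell)$ of distinct ranks of $X$ such that all $x,y\in\cS_h$ that
agree outside $X$ satisfy
\[
 x\preceq y\iff (x_{r_1},\dots,x_{r_\ell})\le_{\mathrm{lex}}
 (y_{r_1},\dots,y_{r_\ell}).
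\]
The list can be found with $\mathcal O(h^2)$ comparisons.
\end{lemma}
\begin{proof}
We have $|\Vet(X)|\le1$. If $\Vet(X)=\emptyset$, then $x\sim y$ by
Lemma~\ref{lem:veto}, and the empty list works. If $\Vet(X)=\{r\}$, then
$x_r>y_r$ excludes $x\preceq y$, while $x_r<y_r$ implies it. Put $r_1=r$ and
continue with $X\setminus\{r\}$. To compute the list, note that $r\in X$ is
listed if and only if $\one_r\notin\cD_h$, and that a listed rank $r$ precedes
another listed rank $r'$ if and only if $\one_{r'}-\one_r\in\cD_h$.
\end{proof}

For each $h$, choose greedily an inclusion-wise maximal family of disjoint
incomparable pairs, and let $Z_h$ be its union. Let $\pi_h$ be the priority list
of $[h]\setminus Z_h$. We denote by $\tau(r)$ the index of $r$ in $\pi_h$, with
$\tau(r)=\infty$ for unlisted ranks, and put $\tau(S)=\min_{r\in S}\tau(r)$.
For disjoint nonempty sets $S,T\subseteq[h]\setminus Z_h$,
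Lemma~\ref{lem:list} gives
\begin{equation}\label{eq:outrank}
 S\rhd T\iff\tau(S)<\tau(T).
\end{equation}

\section{Problem Formulation and Classification}\label{sec:problem}
Paths are compared through their sorted vectors. An $s$-$t$-path is
\emph{efficient} if no $s$-$t$-path is strictly better. The problem $\OSP$ asks
for a \emph{minimal complete set}, that is, for one path from each $\sim$-class
of efficient paths.

\begin{assumption}\label{ass}
The relation $\preceq$ is fixed and decidable in polynomial time. The number $K$
of levels is part of the input.
\end{assumption}

\begin{definition}[Windows and conflicts]
A \emph{window} with center $p$ and radius $\alpha\ge1$ is a set
$A=W(p,\alpha)=(p-\alpha,p+\alpha]\subseteq[h]$. Its lower and upper halves are
$A^-=(p-\alpha,p]$ and $A^+=(p,p+\alpha]$. A \emph{conflict} is a pair of
disjoint windows $A,B$ with
\[
 A^-\rhd B^+\qquad\text{and}\qquad B^-\rhd A^+ .
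\]
\end{definition}

\begin{definition}[Packing numbers]
Let $\mu_h$ be the maximum number of disjoint incomparable pairs in $[h]$. Let
$\nu_h$ be the maximum number of conflicts in $[h]$ all of whose windows are
pairwise disjoint. We put $\mu=\sup_h\mu_h$ and $\nu=\sup_h\nu_h$.
\end{definition}

\begin{example}[Majority judgment]\label{ex:mj}
Majority judgment \cite{BL} compares vectors of equal length by their medians,
using the worse middle entry if the length is even. If the medians agree, they
are removed and the procedure is repeated. For $h=2g$, this is the priority list
$(g+1,g,g+2,g-1,\dots)$. For $h=8$, the windows $\{5,6,7,8\}$ and $\{3,4\}$ form
a conflict.

To see its effect, let a path start with two arcs of level $1$ and then choose
twice between a segment with levels $2,2,2$ and a segment with levels $1,3,3$.
Making different choices gives $(1,1,1,2,2,2,3,3)$. This is strictly better than
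both $(1,1,2,2,2,2,2,2)$ and $(1,1,1,1,3,3,3,3)$. The relation thus enforces a
constraint between two decisions that may lie far apart in the graph.
\end{example}

\begin{theorem}[Classification]\label{thm:main}
Let $\preceq$ be a positional, replication invariant ordinal relation. Under
Assumption~\ref{ass}, the following holds on acyclic graphs.
\begin{itemize}
\item[1)] If $\mu<\infty$ and $\nu<\infty$, then $\OSP$ is solvable in
 polynomial time, namely with $n^{\mathcal O(1+\mu+\nu)}$ steps and comparisons.
\item[2)] If $\mu=\infty$, the size of a minimal complete set is not
 polynomially bounded.
\item[3)] If $\mu<\infty$ and $\nu=\infty$, minimal complete sets have
 polynomial size, but finding one efficient path is $\mathsf W[1]$-hard with
 parameter $K$, even on series-parallel graphs.
\end{itemize}
In particular, unless $\mathsf{FPT}=\mathsf W[1]$, the problem is polynomial if
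and only if $\mu+\nu<\infty$.
\end{theorem}

This follows from Theorems~\ref{thm:count}, \ref{thm:correct}, \ref{thm:time}
and~\ref{thm:w1} below. Only the hardness in part~3 uses replication invariance.

\begin{example}[Values of the packing numbers]\label{ex:values}
Only comparisons at equal length matter here.
\begin{itemize}
\item[1)] The relation of \cite{SDFRF} is componentwise at equal length. Hence
 $\mu_h=\lfloor h/2\rfloor$, and part~2 applies. Comparing only $k$ fixed
 quantiles componentwise gives $\mu,\nu\le k/2$, because both ranks of an
 incomparable pair, and a rank in each lower half of a conflict, must be among
 these quantiles.
\item[2)] The list $(1,\dots,h)$ of $(\mathsf{LexMax})$ has $\nu=0$, since a set
 never outranks a set of smaller ranks.
\item[3)] If a list has at most $k$ ranks $r$ with $\tau(r)<\tau(r+1)$, then
 $\nu_h\le k$. Indeed, the windows of a conflict can be named so that
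 $\tau(A^-)<\tau(B^-)<\tau(A^+)$, and then $A$ contains such a rank. This covers
 the lexicographic bottleneck objective and any list of $k$ quantiles. It also
 gives $\nu_h\le1$ for every interleaving of $(h,\dots,g+1)$ with
 $(g,\dots,1)$. Majority judgment interleaves $(g+1,\dots,h)$ with
 $(g,\dots,1)$ and is NP-hard, see Corollary~\ref{cor:mj}.
\item[4)] The list $(\lceil h/2\rceil,\lceil h/4\rceil,\dots,1)$ is replication
 invariant and has $\nu_h=\Theta(\log h)$: each conflict contains a listed rank,
 and any two listed ranks $r,r'\ge4$ give a conflict $W(r,1),W(r',1)$. Part~3
 applies, although Theorem~\ref{thm:time} gives time $n^{\mathcal O(\log n)}$.
 So part~3 cannot be strengthened to NP-hardness, unless NP has
 quasi-polynomial algorithms.
\end{itemize}
\end{example}

\begin{theorem}[Size of a minimal complete set]\label{thm:count}
If $\mu<\infty$, a minimal complete set has at most $nK^{2\mu}$ paths. For all
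$h,L\ge1$, there is an instance with at most $hL$ arcs in which it has at least
$L^{\mu_h/2}$ paths.
\end{theorem}
\begin{proof}
Two vectors of length $h$ that agree on $Z_h$ are comparable, and
$|Z_h|\le2\mu_h$. This gives the upper bound.

For the lower bound, start with $X=[h]$ and repeat the following step while
$\Vet(X)\ne\emptyset$. If $\Vet(X)$ has one element, delete it from $X$.
Otherwise, record a pair of ranks of $\Vet(X)$ and delete both. Consider two
ranks $r,r'$ that occur in no recorded pair. Either one of them, say $r$, was
deleted as the only veto rank while $r'\in X$, or both remain at the end. In
both cases Lemma~\ref{lem:veto} gives $\one_{r'}-\one_r\in\cD_h$. Thus every
incomparable pair meets a recorded pair, and at least $\mu_h/2$ pairs are
recorded.

For each recorded pair $\{r,r'\}$, take $L$ parallel paths of two arcs, with
levels $rL+i$ and $r'L+L-1-i$ for $i=0,\dots,L-1$. For every other rank $r$,
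take one arc of level $rL$. Connect these pieces in series. The entry of rank
$r$ of every $s$-$t$-path lies between $rL$ and $rL+L-1$. Given two different
paths, consider the first recorded pair at which they differ, and the set $X$
from which it was taken. The difference of their vectors vanishes outside $X$
and has opposite signs at two ranks of $\Vet(X)$. Neither it nor its negative
lies in $\cD_h$. Hence all $s$-$t$-paths are pairwise incomparable.
\end{proof}

\section{Labeling Algorithm}\label{sec:algorithm}
We first enumerate the length $h$ and the entries $z\in[K]^{Z_h}$ at the ranks
of $Z_h$. For this purpose, extend each node of $G$ by the number of arcs used
so far and by the counts $N_{z_r-1}$ and $N_{z_r}$ for $r\in Z_h$. Identify
those copies of $t$ that have length $h$ and satisfy
$N_{z_r-1}<r\le N_{z_r}$ for all $r\in Z_h$ into a single sink. Delete all nodes
that lie on no path from the source to this sink. The resulting acyclic graph
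$G_{h,z}$ has at most $n^{2+4\mu_h}$ nodes. We again call its terminals $s$ and
$t$. Its $s$-$t$-paths correspond to the $s$-$t$-paths of $G$ with length $h$
and entries $z$, and they are ordered lexicographically by
$\pi_h=(r_1,\dots,r_\ell)$.

Let $\cP_0$ be the set of $s$-$t$-paths of $G_{h,z}$, and let $\cP_i$ consist of
the paths in $\cP_{i-1}$ whose entry of rank $r_i$ is smallest. Without
Bellman's principle, $\cP_i$ need not be the set of paths of a subgraph. We
therefore represent it by a \emph{label graph}. The nodes of this graph, called
labels, are copies of nodes of $G_{h,z}$, with a single label at $s$. Its arcs
are copies of arcs of $G_{h,z}$, and at most one copy of each arc leaves a given
label. It represents the paths that lead from the label at $s$ to a label at
$t$.

\begin{definition}[Splitting and merging]
Let $H$ be a label graph. The operation $\textsc{Split}(H,c,r)$ replaces each
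label by up to $h+1$ labels, which also record the number of arcs of level at
most $c$ used so far. It deletes the labels at $t$ at which this number is less
than $r$, and then all labels that lie on no $s$-$t$-path. The operation
$\textsc{Merge}(H)$ visits the nodes in reverse topological order. At each node
it identifies labels that have copies of the same outgoing arcs leading to the
same labels.
\end{definition}

\begin{algorithm}[ht]
\caption{Split-and-Merge Labeling Algorithm}\label{alg}
\textbf{Input:} An acyclic digraph $G$, nodes $s,t$ and levels $f$\\
\textbf{Output:} A minimal complete set for $\preceq$
\begin{algorithmic}[1]
\State $\texttt{Cand}\gets\emptyset$
\For{$h=1,\dots,n-1$}
 \State compute $Z_h$ and $\pi_h=(r_1,\dots,r_\ell)$
 \For{$z\in[K]^{Z_h}$ such that $G_{h,z}$ has an $s$-$t$-path}
  \State $H\gets G_{h,z}$
  \For{$i=1,\dots,\ell$}
   \State $c\gets$ least level such that $H$ represents a path $P$ with
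          $N_c(P)\ge r_i$
   \State $H\gets\textsc{Merge}(\textsc{Split}(H,c,r_i))$
  \EndFor
  \State add one path represented by $H$ to \texttt{Cand}
 \EndFor
\EndFor
\State \Return one path from each $\sim$-class of $\prec$-minimal members of
       \texttt{Cand}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:correct}
Algorithm~\ref{alg} solves $\OSP$ for every positional ordinal relation.
\end{theorem}
\begin{proof}
By induction, $H$ represents $\cP_i$ after round $i$. Hence every $s$-$t$-path
is weakly dominated by the candidate for its pair $(h,z)$. In particular, every
efficient path is equivalent to a candidate. By transitivity, a candidate that
is not efficient is strictly dominated by another candidate.
\end{proof}

It remains to bound the number of labels. For an $s$-$v$-path $P$ in $G_{h,z}$,
let $F_i(P)$ be its \emph{completion set}, consisting of all $v$-$t$-paths $Q$
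with $PQ\in\cP_i$. The operation \textsc{Merge} is the usual minimization of an
acyclic deterministic automaton \cite{Rev}. By backward induction, it identifies
two labels exactly when they have the same completions. After round $i$, the
labels at $v$ therefore correspond to the distinct nonempty completion sets at
$v$. We count these with the help of the following result.

\begin{theorem}[Kaiser \cite{Kai}]\label{thm:kaiser}
Let $\mathcal F$ be a finite family of sets, each a union of at most two closed
intervals of the real line. If $\mathcal F$ has no $k+1$ pairwise disjoint
members, then some set of at most $3k$ points meets all members.
\end{theorem}

\begin{lemma}[Number of labels]\label{lem:width}
For every $i$ and every node $v$ of $G_{h,z}$, there are at most
$(h^2+1)(2h)^{2\mu_h+3\nu_h}$ distinct nonempty completion sets at $v$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:kaiser} to the conflicts, with each window replaced by
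its convex hull, and round the resulting points down. After adding $Z_h$, we
obtain a set $Y\supseteq Z_h$ of at most $2\mu_h+3\nu_h$ ranks that meets a
window of every conflict. We encode each completion set by a few numbers
attached to $Y$, and show that two sets with the same code would produce a
conflict avoiding $Y$.

\emph{Step 1: Description of $\cP_i$.}
Let $R=\{r_1,\dots,r_i\}$ and let $x^*$ be the vector of a path in $\cP_i$. Let
$c_1<\dots<c_\kappa$ be the values of $x^*$ on $R$, and let $p_k$ be the largest
$r\in R$ with $x^*_r=c_k$. Write $\bar N_k=N_{c_k}$, $\bar N_0=0$ and $p_0=0$.
Since $x^*$ is lexicographically minimal on $R$, an $s$-$t$-path $T$ satisfies
\begin{equation}\label{eq:Pi}
 T\in\cP_i\iff\bar N_k(T)\ge p_k\quad\text{for all }k\in[\kappa].
\end{equation}
Suppose that $T\notin\cP_i$, and let $x=\sort(T)$. Let $r\in R$ be the first
listed rank with $x_r\ne x^*_r$. Then $x_r>x^*_r$, so for some $k$,
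\begin{equation}\label{eq:loss}
 \bar N_k(T)<r\le p_k .
\end{equation}
Moreover, for every $l\in[\kappa]$,
\begin{equation}\label{eq:gain}
 p_l<\tilde r\le\bar N_l(T)\quad\Longrightarrow\quad\tau(\tilde r)>\tau(r).
\end{equation}
This is clear if $\tilde r\notin R$. If $\tilde r\in R$, it follows from
$x_{\tilde r}\le c_l<x^*_{\tilde r}$ and the choice of $r$.

\emph{Step 2: The code.}
For $F=F_i(P)\ne\emptyset$, define $d_0=0$ and
\[
 d_k=\max\Bigl\{d_{k-1},\ \max_{Q\in F}\bigl(p_k-\bar N_k(Q)\bigr)\Bigr\},
 \qquad k\in[\kappa].
\]
Since $\bar N_k(Q)\ge\bar N_{k-1}(Q)\ge p_{k-1}-d_{k-1}$ for $Q\in F$, we have
$0\le d_k-d_{k-1}\le p_k-p_{k-1}$. From \eqref{eq:Pi} and induction on $k$, we
also get
\begin{equation}\label{eq:demand}
 \bar N_k(P)\ge d_k,\qquad \bar N_k(Q)\ge p_k-d_k\quad\text{for all }Q\in F.
\end{equation}
Hence $F$ is exactly the set of $v$-$t$-paths $Q$ with $\bar N_k(Q)\ge p_k-d_k$
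for all $k$, so $d$ determines $F$. Enlarging $F$ cannot decrease any $d_k$. It
follows that $\sum_kd_k$ strictly increases along proper inclusions of
completion sets.

Choose a function $\delta\colon\{0,\dots,h\}\to\mathbb Z$ with increments in
$\{0,1\}$ and $\delta(p_k)=d_k$ for $k=0,\dots,\kappa$. The \emph{code} of $F$
consists of $\sum_kd_k$ and the pairs $(\delta(y-1),\delta(y))$ for $y\in Y$.
There are at most $(h^2+1)(2h)^{|Y|}$ codes.

\emph{Step 3: Codes are distinct.}
Suppose that $F=F_i(P)$ and $F'=F_i(P')$ are different and have the same code.
Let $\delta,\delta'$ be their functions and put $u=\delta-\delta'$. Then
$|u(p)-u(q)|\le|p-q|$ for all $p,q$, and $u$ vanishes at $0$ and at $y-1$ and
$y$ for every $y\in Y$.

Neither set contains the other, so we can choose $Q'\in F'\setminus F$ and
$Q\in F\setminus F'$. The paths $T=PQ'$ and $T'=P'Q$ are not in $\cP_i$, and
\eqref{eq:demand} gives, for all $k$,
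\[
 \bar N_k(T)\ge p_k+u(p_k),\qquad \bar N_k(T')\ge p_k-u(p_k).
\]
Apply \eqref{eq:loss} to $T$ and to $T'$. We obtain indices $k,l$ and ranks
$r,r'$ with
\[
 \alpha:=-u(p_k)\ge1,\quad r\in(p_k-\alpha,p_k],\qquad
 \beta:=u(p_l)\ge1,\quad r'\in(p_l-\beta,p_l].
\]
We have $\alpha\le p_k$ and $\beta\le p_l$ because $u(0)=0$. Also,
$p_k+\alpha\le\bar N_k(T')\le h$ and $p_l+\beta\le\bar N_l(T)\le h$. Thus
$A=W(p_k,\alpha)$ and $B=W(p_l,\beta)$ are windows, and \eqref{eq:gain} for $T$
and $T'$ yields
\[
 \tau(A^-)\le\tau(r)<\tau(B^+),\qquad \tau(B^-)\le\tau(r')<\tau(A^+).
\]
The windows are disjoint, since $|p_k-p_l|\ge|u(p_k)-u(p_l)|=\alpha+\beta$. If
$A$ contained some $y\in Y$, then $y$ or $y-1$ would be a zero of $u$ at
distance less than $\alpha$ from $p_k$, which is impossible. The same holds for
$B$. In particular, both windows avoid $Z_h$, so they form a conflict by
\eqref{eq:outrank}. This conflict avoids $Y$, a contradiction.
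\end{proof}

\begin{theorem}[Running time]\label{thm:time}
Let $\preceq$ be a positional ordinal relation and let
$\omega=\max_{h<n}(\mu_h+\nu_h)$. Algorithm~\ref{alg} uses
$n^{\mathcal O(1+\omega)}$ steps and comparisons, where the hidden constant is
absolute.
\end{theorem}
\begin{proof}
After renumbering the levels, $K\le n^2$. There are at most $nK^{2\omega}$ pairs
$(h,z)$, each with fewer than $n$ rounds. By Lemma~\ref{lem:width}, each merged
label graph has size $n^{\mathcal O(1+\omega)}$, and splitting multiplies this by
at most $n$. The level $c$ is found by at most $K$ longest path computations in
the acyclic graph $H$. Merging is polynomial in the size of $H$, and the last
line is polynomial in the number of candidates.
\end{proof}

\begin{remark}[Graphs with cycles]
Suppose that deleting an entry never makes a vector worse. Then
Theorem~\ref{thm:main} also holds for simple paths in arbitrary digraphs. The
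graphs $G_{h,z}$ remain acyclic because they count arcs, and they now represent
walks. It suffices to remove the cycles from each candidate before the last line
of the algorithm.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
As in Example~\ref{ex:mj}, a conflict links two binary decisions. To link
decisions with many possible values, we need a conflict at a whole range of
radii.

\begin{definition}[Comparator]
A \emph{comparator of strength $w$} is a tuple $(p,\sigma,q,\sigma')$ of
positive integers such that $W(p,l\sigma)$ and $W(q,l\sigma')$ form a conflict
for every $l\in[w]$. Its \emph{support} is $W(p,w\sigma)\cup W(q,w\sigma')$.
\end{definition}

Replication enlarges a conflict, but it does not determine the priorities inside
the enlarged windows. The next lemma finds a comparator whatever these
priorities are.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $\preceq$ be replication invariant with $\mu<\infty$, and let $\nu_0$
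disjoint conflicts at length $h_0$ be given. For every $w\ge1$, there are at
least $\nu_0-4\mu-1$ comparators of strength $w$ at length $h=4h_0^2w$ whose
supports are pairwise disjoint and avoid $Z_h$. They can be found with
$h^{\mathcal O(1)}$ steps and comparisons.
\end{lemma}
\begin{proof}
Put $j=4h_0w$ and $\sigma=2h_0$, so that $w\sigma=j/2$ and $w\le j/4$. Multiply
all centers and radii by $j$. By replication invariance, this gives $\nu_0$
disjoint conflicts at length $h=jh_0$, with radii between $j$ and $jh_0/2$.
The \emph{zone} of a window is the window shifted down by $j/2$. The zones are
pairwise disjoint, and at most one of them is not contained in $[h]$. Discard
each conflict that has such a zone, or that has a window or zone meeting $Z_h$.
At most $4\mu+1$ conflicts are discarded. For each remaining conflict, we find a
comparator supported in its two zones.

Name the windows $A=W(p,\alpha)$ and $B=W(q,\beta)$ so that
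$\tau(A^-)<\tau(B^-)$. By \eqref{eq:outrank},
\[
 \tau(A^-)<\tau(B),\qquad \tau(B^-)<\tau(A^+).
\]
Let $U=\{r\in B:\tau(r)\le\tau(B^-)\}$. For $r\in U$, let $\rho(r)$ be the
largest rank of $A^-$ that is listed before $r$. It exists because
$\tau(A^-)<\tau(B)$. Let $q'$ be the largest minimizer of $\rho(r)+\sigma r$
over $U$, and put $p'=\rho(q')$. We claim that $(p',\sigma,q',1)$ is the desired
comparator.

The set $U$ contains a rank $r_0\le q$, and
$\sigma(q'-r_0)\le\rho(r_0)-\rho(q')<\alpha\le\sigma j/4$. Hence
\[
 p-\alpha<p'\le p,\qquad q-\beta<q'<q+j/4 .
\]
Since $\alpha,\beta\ge j$, the windows $W(p',w\sigma)$ and $W(q',w)$ lie in the
zones of $A$ and $B$, and their upper halves lie in $A$ and $B$, respectively.

Fix $l\in[w]$. Every rank $r\in A$ above $p'$ has $\tau(r)>\tau(q')$. For
$r\in A^-$ this is the definition of $p'$, and for $r\in A^+$ it follows from
$\tau(q')\le\tau(B^-)$. Therefore $(q'-l,q']\rhd(p',p'+l\sigma]$.

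Now let $r\in(q',q'+l]$. If $\tau(r)>\tau(q')$, then $\tau(p')<\tau(r)$.
Otherwise $r\in U$ and $\rho(r)\le p'$. The choice of $q'$ then gives
$\rho(r)+\sigma r>p'+\sigma q'$, so $\rho(r)>p'-l\sigma$. In both cases, some
rank of $(p'-l\sigma,p']$ has a smaller value of $\tau$ than $r$. Therefore
$(p'-l\sigma,p']\rhd(q',q'+l]$, which proves the claim.
\end{proof}

We reduce from the following problem, which we call \textsc{Agreement}. A set of
bits is partitioned in two ways, into \emph{left groups} and into \emph{right
groups}. Each group has a nonempty explicit list of allowed assignments. The
question is whether some assignment of all bits is allowed by all groups. This
contains two standard problems.
\begin{itemize}
\item[1)] For a \textsc{3-Sat} formula with $M$ clauses, use one bit for each of
 the at most $3M$ occurrences of a variable. Left groups require that all
 occurrences of a variable agree. Right groups require that a clause is
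 satisfied. The lists have $\mathcal O(M)$ entries in total.
\item[2)] For $k$-\textsc{Clique} in a graph padded to $2^b$ vertices, use $b$
 bits for each ordered pair $(i,i')$ of distinct elements of $[k]$. The left
 group $i$ requires that all pairs $(i,i')$ encode the same vertex. The right
 group $\{i,i'\}$ requires that $(i,i')$ and $(i',i)$ encode adjacent vertices.
 There are $k(k-1)b$ bits and $\mathcal O(k^24^b)$ list entries.
\end{itemize}

\begin{lemma}[Reduction]\label{lem:reduce}
Let $\gamma$ comparators of strength $w=2^b-1$ at length $h$ be given, whose
supports are pairwise disjoint and avoid $Z_h$. Consider an \textsc{Agreement}
instance with at most $\gamma b$ bits and $\Lambda$ list entries. In time
$(h\Lambda)^{\mathcal O(1)}$, one can construct a series-parallel graph with
$2\gamma+1$ levels and a vector $x^0$ with the following property. If the
instance is solvable, every efficient path has the vector $x^0$. Otherwise, no
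$s$-$t$-path has this vector.
\end{lemma}
\begin{proof}
Let $o_1<\dots<o_{2\gamma}$ be the centers of the comparators, and define
$x^0_r=1+|\{k:o_k<r\}|$ for $r\in[h]$. On the largest window around $o_k$, this
vector equals $k$ in the lower half and $k+1$ in the upper half. For a
comparator $(p,\sigma,q,\sigma')$ with $p=o_k$ and $q=o_l$, define two multisets
of levels:
\begin{align*}
 M_1&:\quad \sigma\text{ copies of }k\text{ and }\sigma'\text{ copies of }l+1,\\
 M_0&:\quad \sigma\text{ copies of }k+1\text{ and }\sigma'\text{ copies of }l.
\end{align*}
The entries of $x^0$ on its support form the multiset $wM_0+wM_1$.

Give each comparator $b$ slots, numbered $0,\dots,b-1$, and assign the bits to
distinct slots. A bit in slot $i$ with value $\xi$ contributes $2^iM_\xi$ to its
left group and $2^iM_{1-\xi}$ to its right group. For each group, build a bundle
of parallel paths, one for each allowed assignment, whose arcs carry the levels
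contributed by the bits of the group. Build one further path that carries
$2^i(M_0+M_1)$ for every unused slot $i$ of every comparator, together with the
entries of $x^0$ outside the supports. Connect all pieces in series. Every
$s$-$t$-path has $h$ arcs, and the graph has at most $h(\Lambda+1)$ arcs.

An $s$-$t$-path $P$ selects a left value $\xi_i$ and a right value $\xi'_i$ for
each used slot of a comparator. Let $\Delta=\sum_i2^i(\xi_i-\xi'_i)$. Then
$|\Delta|\le w$, and $\Delta=0$ holds exactly if all these values agree. The
comparator contributes $(w+\Delta)M_1+(w-\Delta)M_0$ to $P$. Consequently,
\[
 N_k(P)=p+\Delta\sigma,\qquad N_l(P)=q-\Delta\sigma' .
\]
If $\Delta\ne0$, consider the conflict $A=W(p,|\Delta|\sigma)$,
$B=W(q,|\Delta|\sigma')$. For $\Delta>0$, the vector $\sort(P)$ is better than
$x^0$ on $A^+$ and worse on $B^-$. For $\Delta<0$, it is better on $B^+$ and
worse on $A^-$. Taken over all comparators, these are the only differences.
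By \eqref{eq:outrank}, each comparator with $\Delta\ne0$ worsens a listed rank
that precedes all ranks which it improves. Hence $x^0\prec\sort(P)$ if some
$\Delta$ is nonzero, and $\sort(P)=x^0$ otherwise. A path of the latter kind
exists if and only if the instance is solvable.
\end{proof}

\begin{theorem}[Hardness]\label{thm:w1}
Let $\preceq$ be positional and replication invariant with $\mu<\infty$ and
$\nu=\infty$. Under Assumption~\ref{ass}, finding an efficient path in a
series-parallel graph is $\mathsf W[1]$-hard with parameter $K$.
\end{theorem}
\begin{proof}
We reduce from $k$-\textsc{Clique}, which is $\mathsf W[1]$-hard \cite{DF}. Put
$\gamma=k(k-1)$. By exhaustive search, find a length $h_0$ and $\gamma+4\mu+1$
disjoint conflicts at this length. The time for this depends only on $k$. For a
graph with $2^b$ vertices, apply Lemma~\ref{lem:amplify} with $w=2^b-1$ and then
Lemma~\ref{lem:reduce}. This takes time polynomial in $h_0$ and $2^b$, and gives
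an instance with $K=2\gamma+1$. Any efficient path reveals whether a clique
exists.
\end{proof}

By the sparsification lemma \cite{IPZ}, the Exponential Time Hypothesis (ETH)
implies that, for some $\varepsilon>0$, \textsc{3-Sat} with $M$ clauses cannot
be solved in time $\mathcal O(2^{\varepsilon M})$.

\begin{theorem}[Optimality of the exponent]\label{thm:eth}
Assume ETH. There is an absolute constant $c>0$ with the following property. Let
$\preceq$ be a positional, replication invariant ordinal relation. If both
deciding $\preceq$ and solving $\OSP$ take time $\mathcal O(|I|^\eta)$ on inputs
$I$, where $\eta\ge1$, then $\eta\ge c(\mu+\nu)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:count}, with $h$ fixed and $L\to\infty$, gives $\mu\le2\eta$.
Fix a length $h_0$ with $\gamma:=\nu_{h_0}-4\mu-1\ge1$, together with
$\nu_{h_0}$ disjoint conflicts. Given a formula with $M$ clauses, apply
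Lemmas~\ref{lem:amplify} and~\ref{lem:reduce} with $b=\lceil3M/\gamma\rceil$.
Then $h=\mathcal O(2^{3M/\gamma})$. Constructing and solving the instance takes
time $\mathcal O((Mh)^{C\eta})$ for an absolute constant $C$. Thus
$3C\eta/\gamma\ge\varepsilon$. It follows that
$\nu_{h_0}\le3C\eta/\varepsilon+8\eta+1$, and this bound also holds for lengths
with $\gamma\le0$.
\end{proof}

\begin{corollary}[Majority judgment]\label{cor:mj}
Finding a best path under majority judgment is NP-hard, even in series-parallel
graphs in which all $s$-$t$-paths have the same length.
\end{corollary}
\begin{proof}
Given a formula with $M$ clauses, let $g=12M$ and $h=2g$. We have
$Z_h=\emptyset$, $\tau(g+i)=2i-1$ and $\tau(g+1-i)=2i$ for $i\in[g]$. For
$i=2,6,10,\dots,g-2$, let $A=W(g+i,2)$ and $B=W(g+1-i,1)$. Then
\[
 \tau(A^-)=2i-3<2i-2=\tau(B^+),\qquad \tau(B^-)=2i<2i+1=\tau(A^+).
\]
These are $3M$ disjoint conflicts, that is, comparators of strength $1$. Apply
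Lemma~\ref{lem:reduce} with $b=1$.
\end{proof}

\section{Paths Without Ties}\label{sec:ties}
The paths in Lemma~\ref{lem:reduce} repeat levels. We now show that this is
unavoidable for complete relations. Here, the relation need not be positional or
replication invariant.

\begin{theorem}[Distinct levels]\label{thm:ties}
Let $\preceq$ be an ordinal relation under which any two vectors of equal length
are comparable. On acyclic graphs in which no $s$-$t$-path repeats a level,
$\OSP$ can be solved with $n^{\mathcal O(1)}$ steps and comparisons. The
exponent does not depend on $\preceq$.
\end{theorem}
\begin{proof}
We first show that $\preceq$ is positional on strictly increasing vectors. Call
$x,y\in\cS_h$ \emph{close} if $\max\{x_r,y_r\}<\min\{x_{r+1},y_{r+1}\}$ for all
$r<h$. For close vectors, the signs of $x-y$ determine the relative order of all
entries, and hence the comparison. For arbitrary strictly increasing $x,y$, put
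$z^i=(L-i)x+iy$ for $i=0,\dots,L$. If $L$ is large, then $z^i$ and $z^{i+1}$ are
close, and $z^i-z^{i+1}=x-y$. All consecutive pairs are therefore related by the
same one of $\prec$, $\sim$ and $\succ$, which depends only on the signs of
$x-y$. By transitivity, $Lx$ and $Ly$ are related in this way, and so are $x$
and $y$.

Properties (D1)--(D3) and Lemmas~\ref{lem:veto} and~\ref{lem:list} need only
strictly increasing vectors. Since there are no incomparable ranks, these
vectors are ordered by a priority list $(r_1,\dots,r_\ell)$, with
$Z_h=\emptyset$. Define $G_{h,z}$ and $\cP_i$ as in
Section~\ref{sec:algorithm}, where $z$ is now empty. We claim that each $\cP_i$
is the set of all $s$-$t$-paths of a subgraph.

Suppose that this holds for $\cP_{i-1}$, and let $c$ be the least entry of rank
$r_i$ among its paths. No path $P\in\cP_{i-1}$ has $N_c(P)>r_i$, since otherwise
$\sort(P)_{r_i}<\sort(P)_{r_i+1}\le c$. Thus $\cP_i$ consists of the paths in
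$\cP_{i-1}$ that maximize the additive function $N_c$. These are the
$s$-$t$-paths of the subgraph formed by all arcs on longest paths. This proves
the claim, and the subgraph is found by polynomially many longest path
computations. Finally, we compare one best path of each length, as in
Algorithm~\ref{alg}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For positional, replication invariant ordinal relations that are decidable in
polynomial time, we have determined when the ordinal shortest path problem on
acyclic graphs remains polynomial without a bound on the number of levels.
Unless $\mathsf{FPT}=\mathsf W[1]$, this happens exactly if the relation has
boundedly many disjoint incomparable pairs and conflicts. Under the same
assumption, Algorithm~\ref{alg} is polynomial for such a relation whenever any
algorithm is. Complete relations are tractable both on a fixed scale and in the
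absence of ties, while majority judgment is NP-hard between these extremes.

Three questions remain open. Without replication invariance, the upper bound of
Theorem~\ref{thm:time} still holds, but we have no exact characterization of the
polynomial cases. For $\mu=\infty$, one may ask when a minimal complete set can
be listed in time polynomial in the sizes of input and output. Finally, it would
be interesting to know whether the same two obstructions govern ordinal
assignment problems.

\end{document}
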